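\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\Fb}{\mathcal F^{\mathrm{bit}}}
\newcommand{\Err}{\mathcal E_p}
\newcommand{\Hol}{\mathcal H^\beta}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of the Optimal Width--Radius and Width--Bits Tradeoffs in Neural Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

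\begin{document}
\maketitle

\begin{abstract}
A network of fixed depth can gain accuracy from more neurons or from larger
and more precise parameters. Li, Shen, Yang, and Zhang determined this
tradeoff for their Dyadic--Triangular Activation $\sigma$. On the unit
$\beta$-H\"older ball of $[0,1]^d$, the optimal $L^p$ error at width
$N\ge2d+3$ is $\Theta([N^2\log(eNT)]^{-\beta/d})$ when the parameters are
bounded by $T\ge1$, and $\Theta([N^2B]^{-\beta/d})$ when they have $B\ge2$
bits. Their proof joins two separate constructions and a rounding argument.
We derive both upper bounds, over the whole range of $N,T,B$, from one network
and two short lemmas. The main observation is that
$\sigma(2t)\equiv4^t\pmod1$ for every integer $t$, so a row of small integer
weights can be read as a single long integer. The proof also lowers the depth
from $13+\lceil3p\beta\rceil$ to $13+\lceil3p\beta/d\rceil$ and attains the
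width--bits rate with integer parameters. We include the matching lower bounds
and the minimax regression rate, with proofs.
\end{abstract}

\section{Introduction}

The accuracy of a neural network is limited by the information its parameters
can hold. A function in the unit $\beta$-H\"older ball $\Hol$ on $[0,1]^d$
takes about $\varepsilon^{-d/\beta}$ bits to describe within error
$\varepsilon$ \citep{KT}. A network of fixed depth and width $N$ with $B$-bit
parameters holds about $N^2B$ bits, so its worst-case error is at least of
order $[N^2B]^{-\beta/d}$. Can a fixed number of layers retrieve a constant
fraction of these bits, however the budget is divided between $N$ and $B$?

\citet[Theorems~2.3--2.5]{LSYZ} showed that this is possible with one bounded
Lipschitz activation $\sigma$. Write $\Err$ for the worst-case $L^p$
approximation error over $\Hol$, and let $L_p=13+\lceil3p\beta\rceil$. Their
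main result is that
\begin{equation}\label{eq:laws}
\Err\bigl(\F_\sigma(N,L_p,T)\bigr)\asymp[N^2\log(eNT)]^{-\beta/d},
\qquad
\Err\bigl(\Fb_\sigma(N,L_p,B)\bigr)\asymp[N^2B]^{-\beta/d},
\end{equation}
uniformly in $N\ge2d+3$, $T\ge1$, and $B\ge2$. The two classes, defined in
Section~\ref{sec:setting}, have parameter radius $T$ and bit budget $B$,
respectively. As a consequence, least squares attains the minimax regression
rate along a whole curve of widths and parameter budgets.

The lower bounds in \eqref{eq:laws} are entropy estimates. The work lies in the
upper bounds, which must cover both five neurons per layer with enormous
weights and very wide layers with weights in $\{-1,0,1\}$. The original proof
builds a different network for each of these two regimes.

\subsection{Main contributions}

We prove \eqref{eq:laws} with a single network. Three observations make this
possible.

\begin{itemize}
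\item \textbf{A row of weights is one integer.}
We have $\sigma(2t)\equiv4^t\pmod1$ for all $t\in\Z$, on both branches of
$\sigma$. Hence, if $m=\sum_km_k4^{bk}$ with integers $m_k$, then
\[
\sum_km_k\,\sigma\bigl(2(bk-t)\bigr)\equiv m4^{-t}\pmod1,\qquad t\in\Z.
\]
One more activation reads the digits of $m$ at position $t$. It makes no
difference whether a weight holds many table entries or an entry is spread over
many weights. High and low precision thus become the same case
(Lemma~\ref{lem:reader}).

\item \textbf{A floor needs two neurons per layer and integer weights.}
The exponential branch amplifies a signal while leaving zero fixed. This yields
the parity of $\floor u$, and then $\floor u$ itself, with no small shifts or
divisions (Lemma~\ref{lem:floor}).

\item \textbf{Few neurons have large outgoing weights.}
In each layer, only $\mathcal O(d)$ neurons need outgoing weights as large as
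$NT$, while $\mathcal O(T)$ suffices for the others. Copying neurons therefore
brings the same network within any radius $T\ge1$.
\end{itemize}

Theorem~\ref{thm:upper} is slightly stronger than the upper bounds in
\eqref{eq:laws}. Its depth is $13+\lceil3p\beta/d\rceil$, and its $B$-bit
networks use no fractional bits. We do not revisit the further results of
\citet{LSYZ} on four- and six-layer architectures, Transformers, and other
activations.

\subsection{Related work and comparison}

Table~\ref{tab:comparison} compares the two proofs of the upper bounds.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the upper bounds in \eqref{eq:laws}. Numbers in the
middle column refer to \citet{LSYZ}.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}p{.19\linewidth}p{.49\linewidth}p{.24\linewidth}@{}}
\toprule
Task&\citet{LSYZ}&This paper\\
\midrule
Locate the input&Grid, block-grid, and binary encoders (Propositions~4.2, 4.3,
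C.1)&Lemma~\ref{lem:floor}\\[3pt]
Decode with large parameters&Phase code, cyclic selector, short-code array, and
coupled decoder (Lemmas~B.1--B.3, Proposition~4.4)&Lemma~\ref{lem:reader},
used twice in six layers\\[3pt]
Decode with small parameters&A second construction (Lemmas~C.1--C.3,
Proposition~C.2, Theorem~4.1)&The same layers, with neurons copied\\[3pt]
Meet the bit budget&Rounding if $B\gtrsim\log N$, the second construction
otherwise&The parameters are already integers\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Joint approximation laws.}
\citet{CYZ} prove a uniform-norm version of the width--radius law on cubes and
spheres, above width and depth thresholds that depend on $d$. Their reader
stores one word per matrix entry and uses a table of prefix sums. It has real
parameters, and they leave quantization aside. For ReLU networks with bounded
parameters, sharp rates are due to \citet{OB} for $d=\beta=1$ and to
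\citet{Nagler} in general. None of these results gives the width--bits law in
\eqref{eq:laws}.

\paragraph{Ideas taken from earlier work.}
Coding a H\"older function by increments goes back to \citet{KT}, and saving a
logarithm with a dictionary of short profiles is the cache construction of
\citet{Yarotsky}. Storing data in the digits of a weight appears in
\citet{BMM}. \citet{SYZ21} shift such digits with an exponential neuron, as do
\citet{CWW}. The partial staircase $u-\tau(u)$ is used by \citet{SYZ22}.

We keep the outline of the coupled decoder of \citet{LSYZ}: a profile number
and a starting value share one table entry, a subtraction separates them
exactly, and a second table supplies the profile. We also borrow their row
selection by pairs of neurons. Indicators built from cancelling exponentials,
floors obtained from parities, and copied neurons all occur in their paper too.
Their Lemma~B.3 reads a row with shifted exponentials, isolating one weight by
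a telescoping sum and correction neurons. Working modulo one removes the need
to isolate a weight. Together with the integer floor, this is what lets one
network cover every regime. The arguments of Section~\ref{sec:lower} are
standard.

\section{Setting and main results}\label{sec:setting}

Fix $d\in\N=\{1,2,\dots\}$, $\beta\in(0,1]$, and $p\in(0,\infty)$. Unless stated
otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,p$.
We write $[n]=\{0,\dots,n-1\}$.

\subsection{The Dyadic--Triangular Activation}

Let $\tau(t)=\dist(t,2\Z)$. This function is even, $2$-periodic, and
$1$-Lipschitz, and $\tau(t+1)=1-\tau(t)$. The activation is
\[
\sigma(t)=\begin{cases}2^t-1,&t<0,\\ \tau(t),&t\ge0.\end{cases}
\]
It is $1$-Lipschitz and equals the identity on $[0,1]$, so one neuron can
\emph{carry} a value in $[0,1]$ to the next layer. For $t\in\Z$ we have
$\sigma(2t)=\min\{4^t,1\}-1$, and therefore
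\begin{gather}
\sigma(2t)\le0,\qquad\sigma(2t)\equiv4^t\pmod1,\label{eq:congruence}\\
-4\sigma(2t-2)+5\sigma(2t)-\sigma(2t+2)=3\cdot\mathbf 1_{\{t=0\}}.\label{eq:delta}
\end{gather}
In \eqref{eq:delta}, all terms vanish for $t\ge1$, only the first survives for
$t=0$, and the left side is $4^t(-1+5-4)+(4-5+1)=0$ for $t\le-1$.

\subsection{Network convention}

A network with activation $\varphi$ and $k\ge1$ hidden layers is a map
$\phi=\mathcal L_{k+1}\circ\varphi\circ\mathcal L_k\circ\dots\circ\varphi\circ\mathcal L_1$
from $\R^d$ to $\R$, where the $\mathcal L_j$ are affine and $\varphi$ acts on
each coordinate. Its parameters are the weights and biases of all the
$\mathcal L_j$. Let $\clip(t)=\max\{-1,\min\{t,1\}\}$. For $S\subset\R$, the
class $\F_\varphi(N,L,S)$ consists of the functions $\clip\circ\phi$ on
$[0,1]^d$, where $\phi$ has at most $L$ hidden layers, at most $N$ neurons in
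each, and all parameters in $S$. As in \citet{LSYZ}, set
\[
\F_\varphi(N,L,T)=\F_\varphi(N,L,[-T,T]),\qquad
\Fb_\varphi(N,L,B)=\bigcup_{a+b+2=B}\F_\varphi(N,L,\mathbb Q_b^a),
\]
where $\mathbb Q_b^a=(-2^{a+1},2^{a+1})\cap2^{-b}\Z$ for integers $a,b\ge0$.

\subsection{Target class and approximation theorems}

The ball $\Hol$ consists of all $f:[0,1]^d\to[-1,1]$ with
$|f(x)-f(y)|\le\norm{x-y}_\infty^\beta$ for all $x,y$. For a class $\mathcal G$,
let
\[
\Err(\mathcal G)=\sup_{f\in\Hol}\inf_{g\in\mathcal G}\norm{f-g}_{L^p([0,1]^d)}.
\]

\begin{theorem}[Joint approximation]\label{thm:upper}
Let $L=13+\lceil3p\beta/d\rceil$. For all integers $N\ge2d+3$ and $B\ge2$ and
all real $T\ge1$,
\begin{align}
\Err\bigl(\F_\sigma(N,L,T)\bigr)&\lesssim[N^2\log(eNT)]^{-\beta/d},\label{eq:real}\\
\Err\bigl(\F_\sigma(N,L,\Z\cap[-T,T])\bigr)&\lesssim[N^2\log(eT)]^{-\beta/d},\label{eq:integer}\\
\Err\bigl(\Fb_\sigma(N,L,B)\bigr)&\lesssim[N^2B]^{-\beta/d}.\label{eq:bits}
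\end{align}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $N,L,B\in\N$ with $B\ge2$, and let $T\ge1$. For every Borel activation
$\varphi$,
\[
\Err\bigl(\Fb_\varphi(N,L,B)\bigr)\gtrsim[N^2LB]^{-\beta/d}.
\]
If $\varphi$ is globally $\alpha$-H\"older for some $\alpha\in(0,1]$, there is
$c=c(d,\beta,p,L,\alpha,\varphi)>0$ such that
\[
\Err\bigl(\F_\varphi(N,L,T)\bigr)\ge c\,[N^2\log(eNT)]^{-\beta/d}.
\]
\end{theorem}

The classes increase with $L$, so these two theorems imply \eqref{eq:laws}.

\subsection{Sampling model and the regression rate}

Suppose that $Y_m=f(X_m)+\xi_m$ for $m=1,\dots,M$, with $f\in\Hol$. The $X_m$
are i.i.d.\ with a law $P_X$ of density at most $\kappa$ on $[0,1]^d$. The
$\xi_m$ are i.i.d., centered, and independent of the design, with
$\mathbb Ee^{t\xi_m}\le e^{\varsigma^2t^2/2}$ for all real $t$. Let
$\widehat{\mathcal R}(g)=M^{-1}\sum_m(g(X_m)-Y_m)^2$. The next statement is
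Theorem~2.7 of \citet{LSYZ} together with the remark that follows it.

\begin{theorem}[Optimal regression]\label{thm:regression}
Let $N\ge2d+3$, $T\ge1$, and $B\ge2$. Take either
$\mathcal G=\F_\sigma(N,19,T)$ and $E=N^2\log(eNT)$, or
$\mathcal G=\Fb_\sigma(N,19,B)$ and $E=N^2B$. Suppose that
$0<c_-\le E/M^{d/(2\beta+d)}\le c_+$. Then every measurable estimator
$\widehat f\in\mathcal G$ with
$\widehat{\mathcal R}(\widehat f)\le\inf_{\mathcal G}\widehat{\mathcal R}+1/M$
almost surely satisfies
\[
\mathbb E\norm{\widehat f-f}_{L^2(P_X)}^2\le CM^{-2\beta/(2\beta+d)},
\qquad C=C(d,\beta,\kappa,\varsigma,c_-,c_+).
\]
\end{theorem}

This is the minimax rate under uniform design and nondegenerate Gaussian noise
\citep{Stone}.

\section{Proof of Theorem~\ref{thm:upper}}

The network computes the address of the grid cell that contains its input and
then looks up two tables. We first give the two components and then assemble
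them.

\subsection{Table reader}

Fix $n\in\N$ and put $e_k(i)=\sigma(2(k-1-i))$. By \eqref{eq:delta},
\begin{equation}\label{eq:selector}
\Delta_a(i):=-4e_a(i)+5e_{a+1}(i)-e_{a+2}(i)=3\cdot\mathbf 1_{\{a=i\}},
\qquad a,i\in[n].
\end{equation}
Since $e_n$ and $e_{n+1}$ vanish on $[n]$, only the $n$ neurons $e_k$, $k\in[n]$,
are needed here.

\begin{lemma}[Table reader]\label{lem:reader}
Let $n,b,v,J\in\N$ satisfy $J\le nb/v$ or $J\le n$. There are $n$ neurons
$h_k(j)=\sigma(\omega_k-\gamma j)$, $k\in[n]$, with integers $|\omega_k|\le2nb$
and $0<\gamma\le2nb/J$, that have the following property. For every table
$A:[J]\to[0,1]$, some combination $u=\sum_kc_kh_k$ with $|c_k|\le2\cdot4^b$
satisfies
\[
u(j)\ge0,\qquad|\tau(u(j))-A(j)|\le2\cdot4^{-v},\qquad j\in[J].
\]
If $J\le nb/v$, the $c_k$ are integers.
\end{lemma}

\begin{proof}
Suppose that $J\le nb/v$. Let $m$ be the integer with digits
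$g_j=\floor{4^vA(j)/2}$ in base $4^v$. Since $m<4^{vJ}\le4^{bn}$, it has at most
$n$ digits in base $4^b$:
\[
m=\sum_{j\in[J]}g_j4^{vj}=\sum_{k\in[n]}m_k4^{bk},\qquad m_k\in[4^b].
\]
Take $h_k(j)=\sigma(2(bk-v(j+1)))$ and $c_k=-2m_k$. By \eqref{eq:congruence},
$u(j)\ge0$ and
\[
-u(j)/2\equiv m4^{-v(j+1)}\equiv(g_j+\theta_j)4^{-v}\pmod1,
\]
where $\theta_j\in[0,1)$ is the contribution of $g_0,\dots,g_{j-1}$. Thus
$\tau(u(j))=\tau(2(g_j+\theta_j)4^{-v})$. The last argument is within
$2\cdot4^{-v}$ of $A(j)$, and $\tau(A(j))=A(j)$, which gives the estimate.

Otherwise $J\le n$. Take $h_k=e_k$ and $u=\frac13\sum_{a\in[J]}A(a)\Delta_a$.
Then $|c_k|\le5/3$, and $u=A$ on $[J]$ by \eqref{eq:selector}.
\end{proof}

\subsection{Floor with integer weights}

For $u\ge0$, let $\chi(u)\in\{0,1\}$ be the parity of $\floor u$. Since
$\floor u+\chi(u)$ is even,
\begin{equation}\label{eq:floor}
\floor u=u-\sigma(u+\chi(u)).
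\end{equation}
It therefore suffices to compute the parity.

\begin{lemma}[Parity]\label{lem:floor}
Let $R,q\in\N$ and $u\ge0$, and define
\[
z_0=\sigma(u-\sigma(u)),\qquad z_{k+1}=-\sigma(-2Rz_k)=1-4^{-Rz_k}.
\]
If $\dist(u,\Z)\ge R^{-q}$, then $|z_{q+1}-\chi(u)|\le2^{-R}$.
\end{lemma}

\begin{proof}
If $\floor u$ is even, then $u-\sigma(u)=\floor u$ and every $z_k$ is zero. If
$\floor u$ is odd, then $u-\sigma(u)=\floor u-1+2(u-\floor u)$, so
$z_0=2\dist(u,\Z)\ge R^{-q}$. By concavity, $1-4^{-t}\ge\min\{t,1/2\}$ for
$t\ge0$, and hence $z_{k+1}\ge\min\{Rz_k,1/2\}$. It follows that $z_q\ge1/2$ and
$1-2^{-R}\le z_{q+1}<1$.
\end{proof}

Suppose that a neuron holds $t\in[0,1]$, and let $u=\lambda t$ with an integer
$1\le\lambda\le R$. The \emph{floor module} for $\floor{\lambda t}$ has $q+4$
layers of two neurons. One neuron carries $t$, and the other holds in turn
\[
\sigma(u),\quad z_0,\quad-z_1,\ \dots,\ -z_{q+1},\quad\sigma(u+z_{q+1}).
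\]
Its weights are integers of magnitude at most $2R$. We \emph{idealize} the
module by overwriting the value $z_{q+1}$ with $\chi(u)$. By \eqref{eq:floor},
$\floor{\lambda t}$ is then the combination of its last two neurons with
coefficients $\lambda$ and $-1$.

\subsection{Construction of the network}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Taking $T=2^{B-2}$ in \eqref{eq:integer} gives \eqref{eq:bits}, because
$\Z\cap[-T,T]\subset\mathbb Q_0^{B-2}$ and $\log(eT)\ge B/2$. We prove
\eqref{eq:real} and \eqref{eq:integer} together. Put $E=N^2\log(eNT)$ in the
real case and $E=N^2\log(eT)$ in the integer case, so that
\[
N^2\le E\le(NT)^3.
\]
We may assume that $T$ is an integer, since rounding it down changes $E$ by a
factor of at most two. We may also assume that $E$ exceeds a constant depending
on $d,\beta,p$, since the zero network has error at most one. Fix $f\in\Hol$ and
let $q=\lceil3p\beta/d\rceil$.

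\step{Step 1: sizes.}
We arrange the grid cells in $n$ groups of $J$ blocks, with $\ell$ cells in each
block. Let $D=32d+40$ and
\[
\nu=\max\{1,\floor{(N/D)^{1/d}}\},\quad n=\nu^d,\quad
b=\max\{1,\floor{\log_4(T/2)}\},\quad R=n4^b.
\]
Then $n\asymp N$, $b\asymp\log(eT)$, $R\asymp NT$, and
$2\cdot4^b\le\max\{T,8\}$. Next let
\[
v=\lceil\log_2E\rceil,\qquad\ell=\floor{\tfrac14\log_3E},\qquad
W=3^{\ell-1}\le E^{1/4}.
\]
Lemma~\ref{lem:reader} allows tables of length up to $J_0=nb/v$ in the integer
case and $J_0=\max\{n,nb/v\}$ in the real case. Since $\ell\asymp v\ge\log N$,
both cases give $nJ_0\ell\gtrsim E$. This is the only point at which they
differ.

In particular $J_0\gtrsim\sqrt E/\log E$. Let $\mu$ be the largest integer with
$J:=\mu^d\ell^{d-1}\le J_0$, and put $K=\nu\mu\ell$ and
$\varepsilon=K^{-\beta}$. For large $E$ we have $\mu\ge1$, hence
$J\ge2^{-d}J_0$ and $K^d=nJ\ell\gtrsim E$. Consequently, again for large $E$,
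\begin{equation}\label{eq:sizes}
\varepsilon\lesssim E^{-\beta/d},\qquad\ell\varepsilon\le1,\qquad
2W\ell\le J\le nb\le R.
\end{equation}

\step{Step 2: the encoder.}
The first hidden layer carries the input $x$. The second appends
$y_k=\tau(\nu x_k)$ for $k=1,\dots,d$, and the third appends
$y_0=\tau(\mu y_1)$. Then $2d+1$ parallel floor modules supply the floors in
\begin{equation}\label{eq:address}
i=\sum_{k=1}^d\nu^{k-1}\floor{\nu x_k},\qquad
j=\floor{\mu y_1}+\sum_{k=2}^d\mu(\mu\ell)^{k-2}\floor{\mu\ell y_k},\qquad
r=\floor{\ell y_0}.
\end{equation}
Until Step~6 we idealize these modules. Then $i,j,r$ are integer combinations of
the neurons in layer $q+7$, with coefficients bounded by $n,J,\ell$,
respectively.

For $\lambda\in\N$, the map $t\mapsto\tau(\lambda t)$ sends each of the
$\lambda$ equal subintervals of $[0,1]$ affinely onto $[0,1]$. Thus $i\in[n]$
selects a cube of side $1/\nu$. Within it, $j\in[J]$ selects a block of size
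$\frac\ell K\times\frac1K\times\dots\times\frac1K$. Finally, $r\in[\ell]$ numbers
the cells of side $1/K$ in this block consecutively from one of its ends. Let
$c_{ijr}$ be the center of the open cell with address $(i,j,r)$.

Let $\Omega$ be the set of $x$ that lie on a cell boundary or for which the
argument of some floor in \eqref{eq:address} is within $R^{-q}$ of an integer.
The maps $t\mapsto\tau(\lambda t)$ preserve Lebesgue measure on $[0,1]$, so
\begin{equation}\label{eq:omega}
|\Omega|\le2(2d+1)R^{-q}\lesssim(NT)^{-3p\beta/d}\le E^{-p\beta/d}.
\end{equation}

\step{Step 3: the tables.}
List as $P_0,\dots,P_{W-1}$ all \emph{profiles}, that is, sequences on $[\ell]$
that start at zero and have increments in $\{-\varepsilon,0,\varepsilon\}$. They
take values in $[-1,1]$ by \eqref{eq:sizes}. The values of $f$ at adjacent
centers differ by at most $\varepsilon$, so
$r\mapsto\varepsilon\floor{(f(c_{ijr})-f(c_{ij0}))/\varepsilon}$ is a profile.
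Call its number $w_{ij}$. On the cell $(i,j,r)$ we then have
\begin{equation}\label{eq:profile}
|f(x)-f(c_{ij0})-P_{w_{ij}}(r)|\le2\varepsilon.
\end{equation}
Put $s_{ij}=(2+f(c_{ij0}))/4\in[\frac14,\frac34]$. Define $n+1$ tables
$[J]\to[0,1]$ by
\[
A_i(j)=\frac{2w_{ij}+s_{ij}}{4W}\quad(i\in[n]),\qquad
A_*(2w\ell+r)=\frac{1+P_w(r)}2\quad(w\in[W],\ r\in[\ell]).
\]
The last table fits because $2W\ell\le J$, and its unused entries are zero.
Lemma~\ref{lem:reader} gives readers $u_0,\dots,u_{n-1},u_*$ for these tables.
All are combinations of the same neurons $h_k$ and have error at most $2E^{-2}$.

\step{Step 4: the decoder.}
Append the following six layers. Carrying $r$ means carrying the two neurons of
which it is a combination.
\[
\begin{array}{cll}
\toprule
\text{Layer}&\text{New neurons}&\text{Carried}\\
\midrule
1&h_k(j),\ \ e_k(i)\quad(k\in[n])&r\\[2pt]
2&\sigma(u_a(j)),\ \ \sigma(u_a(j)+\Delta_a(i))\quad(a\in[n])&r\\[2pt]
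3&z=\sigma\bigl(1+\sum_a[\sigma(u_a(j))-\sigma(u_a(j)+\Delta_a(i))]\bigr)&r\\[2pt]
4&s=\sigma(2Wz)&r,\ z\\[2pt]
5&h_k(j_*)\quad(k\in[n]),\quad\text{where }j_*=\ell(2Wz-s)+r&s\\[2pt]
6&\sigma(u_*(j_*))&s\\
\bottomrule
\end{array}
\]
The output is $4s+2\sigma(u_*(j_*))-3$, and there are $q+13=L$ hidden layers in
all.

Let $x\notin\Omega$. By \eqref{eq:selector}, only the term $a=i$ survives in
layer~3. Since $u_i(j)\ge0$ and $\tau(t+3)=1-\tau(t)$, the argument of $\sigma$
in that layer is
\[
2\tau(u_i(j))=\frac{2w_{ij}+s'}{2W}
\qquad\text{for some $s'$ with}\quad|s'-s_{ij}|\le8WE^{-2}\le E^{-1}\le\tfrac14.
\]
Both $s'$ and this argument lie in $[0,1]$. Hence $2Wz=2w_{ij}+s'$, then $s=s'$,
and so $j_*=2w_{ij}\ell+r$ exactly. The output $\phi_0(x)$ of the idealized
network is therefore within $8/E$ of
$4s_{ij}+2A_*(j_*)-3=f(c_{ij0})+P_{w_{ij}}(r)$. By \eqref{eq:profile},
\begin{equation}\label{eq:ideal}
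|f(x)-\phi_0(x)|\le2\varepsilon+8/E,\qquad x\notin\Omega.
\end{equation}

\step{Step 5: width and parameters.}
Add a constant neuron $\sigma(1)=1$ to each hidden layer, and turn all other
biases into weights leaving these neurons. The first affine map has entries in
$\{0,1\}$. In the integer case, every parameter is an integer.

Call the new neurons of decoder layers 1, 2, and 5 \emph{light}, and all other
neurons \emph{heavy}. A layer has at most $2n$ light neurons. Their outgoing
weights are the $c_k$, the coefficients in \eqref{eq:selector}, and $\pm1$, so
they are bounded by $2\cdot4^b$. A layer has at most $4d+3$ heavy neurons, and
their outgoing weights are bounded by $2R=2n4^b$. Indeed, the coefficients of
$j$ and $j_*$ are at most $J$, so the weights entering any $h_k$ are at most
$2nb$. Those entering any $e_k$ are at most $2n$. The rest are weights of the
encoder, the number $2W$, or at most $4$, and \eqref{eq:sizes} covers them.

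A hidden neuron with outgoing weights bounded by $kT$ can be replaced by $k$
identical copies. Each outgoing weight is then split into $k$ parts bounded by
$T$, which can be taken to be integers if the weight is one. The function
computed does not change.
\begin{itemize}
\item If $N\ge D$, take $8$ copies of each light neuron and $8n$ copies of each
heavy one. This suffices because $2\cdot4^b\le8T$. The width is at most
$16n+8n(4d+3)=Dn\le N$.
\item If $N<D$, then $n=1$, and $T\ge8$ because $E$ is large. Thus $2R\le T$ and
no copies are needed. Also $i=0$, so we omit its $d$ floor modules. The encoder
then has width $2(d+1)+1=2d+3\le N$, and the decoder has width $5\le N$.
\end{itemize}
In both cases the resulting network $\phi$ has the required width, depth, and
parameters.

\step{Step 6: approximation error.}
Let $x\notin\Omega$. By Lemma~\ref{lem:floor}, idealization changes each neuron
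of layer $q+6$ by at most $2^{-R}$. Eight affine maps follow that layer, each
$NT$-Lipschitz in the maximum norm. Since $R\asymp NT$,
\[
|\phi(x)-\phi_0(x)|\le(NT)^82^{-R}\lesssim(NT)^{-3}\le E^{-1}.
\]
With \eqref{eq:sizes} and \eqref{eq:ideal}, this gives
$|f-\phi|\lesssim E^{-\beta/d}$ outside $\Omega$. Clipping does not increase this
error, and it bounds the error on $\Omega$ by $2$. By \eqref{eq:omega},
\[
\norm{f-\clip\circ\phi}_{L^p}^p\lesssim E^{-p\beta/d}+2^p|\Omega|
\lesssim E^{-p\beta/d}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:regression}}\label{sec:lower}

Both theorems rest on a bound for the size of the network classes.

\begin{lemma}[Counting and covering]\label{lem:cover}
For every activation, $\log\#\Fb_\varphi(N,L,B)\le(d+5)LN^2B$. If $\varphi$ is
globally $\alpha$-H\"older and $\delta\in(0,1]$, then $\F_\varphi(N,L,T)$
contains a uniform $\delta$-net $\mathcal U$ with
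\[
\log\#\mathcal U\le C_1N^2\log(eNT/\delta),\qquad C_1=C_1(d,L,\alpha,\varphi)\ge1.
\]
\end{lemma}

\begin{proof}
Pad every hidden layer to width $N$ using zero weights. A network is then
specified by its depth and at most $P=(d+3)LN^2$ parameters. There are fewer
than $B$ formats, so the bit class has at most $LB2^{BP}$ elements.

For the second claim, let $C,C',C''$ depend on $d,L,\alpha,\varphi$. Since
$\varphi$ grows at most linearly, all neuron values are bounded by $(2NT)^C$.
Move each parameter within $[-T,T]$ by at most $\eta\le1$. If one layer changes
by at most $t$, the next affine map changes by at most $(2NT)^{C'}(t+\eta)$. By
the H\"older condition and induction, the output changes by at most
$(2NT)^{C''}\eta^{\alpha^L}$. Choose $\eta$ to make this equal to $\delta$.
Rounding the parameters toward zero to $\eta\Z$ gives a net with at most
$L(3T/\eta)^P$ elements.
\end{proof}

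\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We first show that, for $H\ge1$, every set $\mathcal U$ of at most $e^H$
measurable functions satisfies
\begin{equation}\label{eq:finite}
\Err(\mathcal U)\ge c_0H^{-\beta/d},\qquad c_0=c_0(d,\beta,p)>0.
\end{equation}
Divide the cube into $K^d$ equal cells, where $K=\floor{(8H)^{1/d}}+1$. Let
$\Gamma$ be the union of their boundaries and
$\psi(x)=\frac12\dist_\infty(x,\Gamma)^\beta$. Put $f=\pm\psi$ on each cell, with
independent fair signs. Then $f\in\Hol$. Within a cell this follows from the
H\"older continuity of $\psi$. A segment joining points $x,y$ of different cells
meets $\Gamma$, so $\psi(x)+\psi(y)\le\norm{x-y}_\infty^\beta$.

By scaling, $\int_Q\psi^p=c_1K^{-d-p\beta}$ on each cell $Q$, with $c_1>0$. Fix
$g\in\mathcal U$. Since $|g-\psi|^p+|g+\psi|^p\ge\psi^p$, we can mark on each
cell one sign for which $\int_Q|f-g|^p\ge\frac12c_1K^{-d-p\beta}$. The inequality
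of \citet{Hoeffding} bounds the probability of at most $m/4$ heads in $m$ fair
tosses by $e^{-m/8}$. As $e^{H-K^d/8}<1$, some $f$ has the marked sign on at
least a quarter of the cells for every $g\in\mathcal U$. For this $f$ we have
$\norm{f-g}_{L^p}^p\ge c_1K^{-p\beta}/8$ for all $g\in\mathcal U$, which proves
\eqref{eq:finite}.

The bit bound follows from \eqref{eq:finite} and Lemma~\ref{lem:cover}. For the
radius bound, let $E=N^2\log(eNT)\le(NT)^3$ and take the net with
$\delta=\theta/E$, where $\theta\in(0,1]$. Then
$\log\#\mathcal U\le4C_1E\log(e/\theta)$. The quasi-triangle inequality in $L^p$
gives
\[
c_0[4C_1E\log(e/\theta)]^{-\beta/d}\le\Err(\mathcal U)
\le2^{1/p}\bigl[\Err(\F_\varphi(N,L,T))+\theta E^{-\beta/d}\bigr].
\]
For a small $\theta$ independent of $N$ and $T$, the last term contributes at
most half of the left side.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regression}}

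\begin{proof}
Here constants may depend on $d,\beta,\kappa,\varsigma,c_-,c_+$. For
$g\in\mathcal G$, put $h=g-f$, $\rho(g)=\norm h_{L^2(P_X)}^2$, and
\[
Z(g)=\widehat{\mathcal R}(g)-\widehat{\mathcal R}(f)
=\frac1M\sum_{m=1}^M\bigl(h(X_m)^2-2\xi_mh(X_m)\bigr).
\]
Then $\mathbb EZ(g)=\rho(g)$, so
$\mathbb EZ(\widehat f)\le\inf_{\mathcal G}\rho+1/M$. With
$\lambda=(4\varsigma^2+2)^{-1}$, every $t\in[-2,2]$ satisfies
\[
\mathbb Ee^{-\lambda(t^2-2\xi_mt)}\le e^{-\lambda t^2/2}\le1-\lambda t^2/4.
\]
Independence now gives $\mathbb Ee^{\lambda M(\rho(g)/4-Z(g))}\le1$. Let
$\mathcal U$ be the $(1/M)$-net of Lemma~\ref{lem:cover} in the radius case, and
$\mathcal G$ itself in the bit case. By Jensen's inequality,
\[
\mathbb E\max_{g\in\mathcal U}\{\rho(g)/4-Z(g)\}\le\frac{\log\#\mathcal U}{\lambda M}.
\]
Replacing $g$ by a nearest net point changes $\rho/4-Z$ by at most
$(5+2M^{-1}\sum_m|\xi_m|)/M$, and $\mathbb E|\xi_m|\le\varsigma$. Therefore
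\[
\mathbb E\rho(\widehat f)\lesssim\inf_{\mathcal G}\rho+\frac{1+\log\#\mathcal U}M.
\]
Theorem~\ref{thm:upper} with $p=2$ has depth at most $19$, so the density bound
gives $\inf_{\mathcal G}\rho\lesssim E^{-2\beta/d}$. In the bit case,
$\log\#\mathcal U\lesssim E$. In the radius case,
$\log\#\mathcal U\lesssim E+N^2\log M$, and we absorb the second term as in
\citet{LSYZ}. With $\vartheta=d/(2\beta+d)$,
\[
\vartheta N^2\log M=2N^2\log N+N^2\log(M^\vartheta/N^2)\le2E+M^\vartheta\lesssim E.
\]
Hence
$\mathbb E\rho(\widehat f)\lesssim E^{-2\beta/d}+E/M\lesssim M^{-2\beta/(2\beta+d)}$.
\end{proof}

\section{Conclusion}

One network attains both the width--radius and the width--bits law of
\citet{LSYZ} for all $N\ge2d+3$, $T\ge1$, and $B\ge2$. The congruence
$\sigma(2t)\equiv4^t\pmod1$ explains why no change of regime occurs: width and
precision determine only how many long integers are stored and how their digits
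are divided among the weights. The depth depends on $p$ solely through the
parity iteration, which shrinks the exceptional set around the cell boundaries.

\end{document}
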